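\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\begin{document}

\title{Learning in Auctions with Subadditive Bidders:\\ Imitation is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous item auctions have a constant price of anarchy when bidders are subadditive~\cite{FFGL13}, but the equilibria and no-regret strategies behind this guarantee are hard to compute. Daskalakis and Syrgkanis~\cite{DS16} introduced no-envy learning and used it to recover the guarantee in polynomial time for XOS bidders. Their learner bids supporting prices, which subadditive valuations need not have.

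We recover the guarantee for all subadditive valuations, with the best possible constant. In each round our learner asks one demand query at perturbed average prices. On the demanded items she bids slightly above the competing bids of a randomly chosen recent round. If all bidders do this, then after polynomially many rounds the play is a $2$-approximate no-envy outcome and attains half of the optimal welfare, up to an arbitrarily small additive error. This holds in first price and second price auctions, and also when valuations are redrawn every round from unknown distributions. No dynamics with polynomial communication achieves a larger constant. The individual guarantee continues to hold among any opponents whose mixed strategies change slowly, though not against arbitrary adversaries.

The main ingredient is a stationarity theorem. Bidders who keep outbidding each other's recent bids might be expected to cycle. We show that their prices are instead locally almost independent and identically distributed. A price depends on an exponentially large tree of earlier bids, but a depth-first search determines it from polynomially many of them, however overdemanded the item is.
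\end{abstract}

\section{Introduction}

Algorithmic mechanism design seeks to allocate goods well when the participants are both self-interested and computationally bounded. In a combinatorial auction there are $m$ items and $n$ bidders, and each bidder has a private monotone valuation $v_i$ over bundles. The broadest standard class of valuations without complements is that of \emph{subadditive} valuations, which satisfy $v(S\cup S')\le v(S)+v(S')$. If such bidders answer demand queries honestly, half of the optimal welfare can be obtained in polynomial time~\cite{Fei09}. Any larger constant requires exponential communication~\cite{EFNTW19}.

Feldman, Fu, Gravin and Lucier~\cite{FFGL13} showed that strategic bidders achieve the same factor in a very simple auction. If the items are sold by simultaneous first price auctions, every Bayes--Nash equilibrium has half of the optimal welfare. The bound extends to no-regret learning. For simultaneous second price auctions (SiSPAs) they proved a factor of $1/4$ under no-overbidding.

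These guarantees assume that bidders can solve intractable problems. Bayes--Nash equilibria of SiSPAs are hard to compute~\cite{CP14}. Daskalakis and Syrgkanis~\cite{DS16} proved that no-regret learning is hard as well, even for a unit-demand bidder facing i.i.d.\ competing bids. They asked how much of the price of anarchy theory survives for bidders who run in polynomial time. Their answer was \emph{no-envy learning}, in which a bidder only has to do as well as if she had bought her best fixed bundle at its average price. For fractionally subadditive (XOS) valuations, given demand and XOS oracles, they showed that this is efficiently achievable and preserves constant-factor welfare.

Their method does not reach the subadditive case. The learner picks a bundle and bids an additive function that supports her valuation on it. For subadditive valuations such a function may capture only a $1/\Theta(\log m)$ fraction of the value~\cite{BR11}, and the more refined prices of~\cite{DKL20} still lose a factor $O(\log\log m)$. The proof in~\cite{FFGL13} avoids supporting prices. There a bidder deviates to a \emph{sample from the distribution of the competing bids}. By symmetry and subadditivity, this wins half of her value for any bundle she targets. But that distribution is known only at equilibrium or in hindsight. To our knowledge, no efficient learning dynamics with a constant welfare guarantee was known for subadditive bidders.

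\subsection{Imitation Dynamics: Computation and Welfare}

We let each bidder take her sample from the recent past. She decides \emph{what to buy} by following a perturbed leader, as in~\cite{DS16}. She decides \emph{what to bid} by imitation: she picks one of the last $W$ rounds at random and bids, on each item she wants, a small increment above the highest competing bid of that round. This is Algorithm~\ref{alg:main} below. It uses only her own demand oracle and the competing bids she has faced. It does not depend on the number of bidders.

\subsubsection{Efficient No-Envy Learning}

Our guarantee depends on how fast the other bidders change their minds. The \emph{drift} of a strategy is the average total variation distance between its mixed actions in consecutive rounds. It is zero for i.i.d.\ bidding. It is $\mathrm{poly}(m)/\sqrt T$ for multiplicative weights and Follow-The-Perturbed-Leader with their usual step sizes. For a bidder who runs Algorithm~\ref{alg:main}, drift counts only the change in her choice of bundle, and not the change in the bids she copies. The formal definition is in Section~\ref{sec:prelim}.

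Let $H$ be an upper bound on all values. Let $\hat\theta_i(S)$ be the sum, over the items in $S$, of the time average of the highest bid competing with bidder $i$.

\begin{theorem}\label{thm:main}
For every $m$ and $\epsilon\in(0,1]$ there are parameters for Algorithm~\ref{alg:main}, and numbers $T_0$ and $1/\Gamma_0$ polynomial in $m/\epsilon$, with the following property. Consider $T\ge T_0$ rounds of simultaneous first or second price auctions. Some bidders are subadditive and run Algorithm~\ref{alg:main}, and the others use arbitrary strategies. The algorithm makes one demand query per round and has drift at most $\sqrt{m/T}$. If the drifts of all bidders sum to at most $\Gamma_0$, then the utilities $u_i^t$ of every bidder $i$ who runs it satisfy
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\left[u_i^t\right]\ \ge\ \E\left[\max_{S\subseteq[m]}\left(\frac12v_i(S)-\hat\theta_i(S)\right)\right]-\epsilon H .
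\end{equation}
\end{theorem}

Inequality~\eqref{eq:main} is the $2$-approximate no-envy condition of~\cite{DS16}. Small drift does not make no-regret learning tractable, since the hardness result of~\cite{DS16} already holds for opponents with drift zero.

The difficulty lies in the presence of other imitators. A sample from the last $W$ rounds is useful only if prices change slowly on the scale of $W$ rounds. The bids of an imitator change on exactly that scale, so enlarging $W$ does not help by itself. Bidding just above a rival's recent bid is also a known source of price cycles in practice~\cite{EO07}. The proof has three steps.

\begin{enumerate}
\item We prove that in a market of imitators with small drift, the current competing bids and those of a random recent round are almost exchangeable, as $m$-dimensional vectors (Theorem~\ref{thm:stationary}). Tracing a price backwards gives a tree of copied bids. This tree is much larger than the number of rounds, so its branches overlap heavily. We show that depth-first search decides whether a price reaches a given level after visiting at most four nodes per generation in expectation, for \emph{every} pattern of demand. The visited nodes are few enough to be almost independent.

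\item Exchangeability lets us apply the symmetry argument of~\cite{FFGL13} to the bids that are actually submitted. This reduces bidding to the online buyer's problem of~\cite{DS16} with the valuation $v/2$ (Lemma~\ref{lem:bidder}). No XOS oracle is needed.

\item A variant of the perturbed leader of~\cite{DS16} solves the buyer's problem with small drift, whatever the prices do (Lemma~\ref{lem:buyer}). So the hypothesis of the first step holds in self-play.
\end{enumerate}

\subsubsection{Welfare Maximization}

\begin{corollary}\label{cor:welfare}
Suppose that all $n$ bidders are subadditive and run Algorithm~\ref{alg:main} for $T\ge\mathrm{poly}(n,m,1/\epsilon)$ rounds of simultaneous first or second price auctions. Then \eqref{eq:main} holds for every bidder, and the welfare $SW^t$ of round $t$ satisfies
\[
\frac1T\sum_{t=1}^T\E\left[SW^t\right]\ \ge\ \frac12\,\opt-n\epsilon H .
\]
The same holds if in each round the valuations are drawn independently from unknown distributions $F_1,\dots,F_n$, where $\opt$ is the expected optimal welfare.
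\end{corollary}

Thus polynomial-time learners attain the full first price guarantee of~\cite{FFGL13}, including its Bayesian form. In SiSPAs the factor $1/2$ equals the one proved in~\cite{DS16} for the smaller XOS class with an additional oracle.

The constant is optimal. For two subadditive bidders and any constant $c>1/2$, a randomized protocol that guarantees a $c$ fraction of the optimal welfare needs superpolynomial communication~\cite{EFNTW19}. Dynamics with polynomially many rounds, and bids of polynomial bit length, give a polynomial protocol that outputs the allocation of a random round.

Theorem~\ref{thm:main} is weaker than the XOS theorem of~\cite{DS16} in three respects. First, it does not hold against arbitrary adversaries; Section~\ref{sec:general} gives a counterexample and a safeguard. Second, the learner may overbid in a single round. Her winning bids exceed her value by at most $\epsilon H$ on average. Third, the polynomials have high degree, and we have not tried to reduce it.

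\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ bidders, $m$ items and $T$ rounds. For a vector $p$ and a set $S$ we write $p(S)=\sum_{j\in S}p_j$. Valuations are monotone and subadditive, with $v(\emptyset)=0$ and $v([m])\le H$. A \emph{demand query} at prices $p$ returns a maximizer of $v(S)-p(S)$, with a fixed rule for ties. In round $t$, bidder $i$ has a valuation $v_i^t\sim F_i$, drawn independently across bidders and rounds. A fixed valuation is the case where $F_i$ is a point mass. On the right side of \eqref{eq:main}, $v_i\sim F_i$ is independent of the play.

In round $t$ each bidder submits $b_i^t\in[0,H]^m$. Every item goes to a highest bidder, with ties broken arbitrarily. The winner pays at most her bid and the others pay nothing. Bidder $i$ then observes her \emph{thresholds} $\theta_{ij}^t=\max_{k\ne i}b_{kj}^t$. We put $\hat\theta_i=\frac1T\sum_{t=1}^T\theta_i^t$, and $\theta_i^s=0$ for $s\le0$. If she wins the set $Z_i^t$, we let
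\[
u_i^t=v_i^t(Z_i^t)-b_i^t(Z_i^t),\qquad SW^t=\sum_iv_i^t(Z_i^t).
\]
Thus $u_i^t$ is her utility in a first price auction and a lower bound on her utility in a SiSPA. We prove \eqref{eq:main} for this quantity. Taking $S=\emptyset$ then gives the bound on average overbidding stated above.

\paragraph{Imitative strategies.} The \emph{history} before round $t$ consists of everything that happened earlier, including private random choices.

\begin{defn}[Imitative strategy]\label{def:imitative}
Bidder $k$ has an increment $\delta_k>0$ and a window $W_k\in\mathbb N$. In round $t$ she draws a \emph{plan} $\pi_k^t$ from a law $\mu_k^t$ determined by the history. A plan specifies a floor $\ell$ and a ceiling $c$ in $[0,H]^m$ with $\ell\le c$, and may contain other data. She also draws a \emph{lag} $d_k^t$ uniformly from $\{1,\dots,W_k\}$. Given the history, all plans and lags of the round are independent. She bids
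\begin{equation}\label{eq:bid}
b_{kj}^t=\max\left\{\ell_j,\ \min\left\{c_j,\ \theta_{kj}^{\,t-d_k^t}+\delta_k\right\}\right\}.
\end{equation}
Her \emph{drift} is $\gamma_k=\frac1T\sum_{t<T}\E\tv{\mu_k^{t+1}-\mu_k^t}$. The drift of the market is $\Gamma=\sum_k\gamma_k$.
\end{defn}

Every strategy has this form, since the floor and the ceiling can both be set to the intended bid. The increment and window are then irrelevant, and $\gamma_k$ is the drift of the mixed strategy itself. We treat all bidders who do not imitate in this way.

\section{Local Stationarity of Prices}\label{sec:stationary}

Throughout this section $K$ is a positive integer and $\delta=H/K$. We assume that $\delta_k\ge\delta$ and $W\le W_k\le\overline W$ for all $k$, and we put
\[
M=8mK^2,\qquad \Delta=K\overline W .
\]
Fix a bidder $i$. We study her plan, the thresholds she copies and the thresholds she faces, with the last two rounded coordinatewise:
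\[
Y^t=\left(\pi_i^t,\ \left\lfloor\theta_i^{\,t-d_i^t}/\delta\right\rfloor,\ \left\lfloor\theta_i^t/\delta\right\rfloor\right).
\]
Call a random triple $(\pi,X,X')$ \emph{symmetric} if it has the same law as $(\pi,X',X)$.

\begin{theorem}[Local stationarity]\label{thm:stationary}
For each $t$, the triple $Y^t$ is within total variation distance $\eta_t$ of a symmetric triple, where
\[
\frac1T\sum_{t=1}^T\eta_t\ \le\ \eta:=\frac\Delta T+\frac M{\sqrt W}+2\sqrt{M\Delta\Gamma}.
\]
\end{theorem}

The theorem makes no assumption on valuations or on what the plans ask for. In particular, the expected demand for an item may be far above one.

\subsection{Tracing a Price Backwards}

Consider a rooted tree whose nodes have \emph{types} in $[n]$. The root has type $i$, and a node of type $k$ has one child of each type $k'\ne k$. Every node other than the root carries a plan and a lag. The root is given a \emph{time}, and the time of any other node is the time of its parent minus its own lag.

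In the \emph{real tree}, the type-$k$ child of a node with time $s$ carries $\pi_k^s$ and $d_k^s$. A node of type $k$ and time $s$ represents the vector $\theta_k^s$. For a node $\nu$, an item $j$ and a level $a\le H$, we define a recursive procedure.

\begin{quote}
$\Test(\nu,j,a)$. If $a\le0$, return true. Otherwise \emph{open} $\nu$ and go through its children in order of type. For a child $\nu'$ of type $k$, with floor $\ell$ and ceiling $c$:
\begin{itemize}
\item if $\ell_j\ge a$, return true;
\item otherwise, if $c_j\ge a$, call $\Test(\nu',j,a-\delta_k)$, and return true if that call does.
\end{itemize}
If no child causes a return, return false.
\end{quote}

By \eqref{eq:bid}, a bid is at least $a$ exactly when either its floor is at least $a$, or its ceiling is at least $a$ and the copied threshold is at least $a-\delta_k$. So on a node of the real tree with type $k$ and time $s$, the procedure decides whether $\theta_{kj}^s\ge a$. Each recursive call lowers the level by at least $\delta$. Hence only nodes of depth at most $K-1$ are opened.

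Given laws $\mu_1,\dots,\mu_n$, the \emph{ideal tree} has independent plans and lags. A node of type $k$ carries a plan with law $\mu_k$ and a lag that is uniform on $\{1,\dots,W_k\}$.

\begin{lemma}[Four nodes per generation]\label{lem:four}
Fix any laws $\mu_1,\dots,\mu_n$, an item $j$ and a level $a\in(0,H]$, and run $\Test$ from the root of the ideal tree. At every depth, the expected number of nodes on which $\Test$ is called is at most $4$.
\end{lemma}

\begin{proof}
Let $z_k(a')$ be the probability that $\Test$ returns true on a node of type $k$ at level $a'$. By induction on the recursion, lowering the level never turns true into false. So $z_k$ is nonincreasing.

We may assume $z_i(a)>0$. To see this, mix each $\mu_k$ with weight $\lambda>0$ on a plan whose floor is $H$ on every item. This makes $z_i(a)$ positive. Only finitely many nodes can be called, so the expectation in the lemma is continuous as $\lambda\to0$.

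Let $y_k$ be the probability that a child of type $k$, if examined by a parent at level $a$, makes the parent return true. The subtrees of different children are independent, so
\[
z_k(a)=1-\prod_{k'\ne k}(1-y_{k'}).
\]
Let $k^*$ maximize $y_k$. For $k\ne k^*$ we have $y_k\le y_{k^*}\le z_k(a)$, and therefore
\begin{equation}\label{eq:types}
z_i(a)\ \le\ 1-\prod_{k'}(1-y_{k'})\ \le\ z_k(a)+y_k\ \le\ 2z_k(a).
\end{equation}

Fix a depth $h$. Whether a node $\nu$ is called does not depend on the plans of its strict descendants, and the answer of the call depends only on those plans. The level of the call is determined by $\nu$ and is at most $a$. So, given that $\nu$ is called, it returns true with probability at least $z_{\mathrm{type}(\nu)}(a)$. As soon as one call returns true, all its ancestors return true and the search stops. Hence at most one call at depth $h$ returns true, and none does unless the root does. Taking expectations,
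\[
\sum_{\nu\text{ at depth }h}\Pr[\nu\text{ is called}]\cdot z_{\mathrm{type}(\nu)}(a)\ \le\ z_i(a).
\]
By \eqref{eq:types}, the expected number of called nodes at depth $h$ whose type is not $k^*$ is at most $2$. For $h\ge1$, a called node of type $k^*$ has a called parent of another type, and is the only child of that parent with type $k^*$. These nodes contribute at most $2$ more. At depth $0$ there is only the root.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}

For $t\le\Delta$ take $\eta_t=1$. Now fix $t>\Delta$ and let $t_0=t-\Delta$. Condition on the history before round $t_0$, and write $\mu_k=\mu_k^{t_0}$.

\paragraph{The exploration.} Take two trees with roots of type $i$. The first root has time $t$ and the second has time $t-d_i^t$. From each root in turn, run $\Test$ for every item and every level in $\{\delta,2\delta,\dots,K\delta\}$. Output $\pi_i^t$ together with, for the second and then the first root, the number of true answers for each item. On the real trees this output is $Y^t$. Every opened node has its time in $[t_0,t]$, because it is at most $K$ lags away from $t$.

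In the \emph{ideal exploration} we use two independent ideal trees for $\mu_1,\dots,\mu_n$. In place of $\pi_i^t$ and $d_i^t$ we use an independent plan with law $\mu_i$ and an independent lag. Call the output $Y^{\mathrm{id}}$. The answers of $\Test$ in an ideal tree do not depend on lags. So the three components of $Y^{\mathrm{id}}$ are independent and the last two have the same law. In particular, $Y^{\mathrm{id}}$ is symmetric. Let $N$ be the number of distinct nodes opened. There are $2mK$ tests, each with $K$ depths, so Lemma~\ref{lem:four} gives $\E[N]\le M$.

\paragraph{Collisions.} A \emph{collision} occurs if two distinct opened nodes have the same time. Regard the second root as an extra child of the first. Of any two distinct nodes, one is not an ancestor of the other. In the ideal exploration its lag is independent of its parent's time and of the other node's time. So the two times agree with probability at most $1/W$. The set of opened nodes depends only on the plans. Using $\min\{1,x^2\}\le x$, we get
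\begin{equation}\label{eq:collision}
\Pr[\text{collision}]\ \le\ \E\left[\min\{1,N^2/W\}\right]\ \le\ M/\sqrt W .
\end{equation}

\paragraph{Freezing the plans.} We generate rounds $t_0,\dots,t$ of the real market as follows. Draw independently all lags $d_k^s$, plans $\tilde\pi_k^s\sim\mu_k$, and uniform random variables $U_k^s$. Let $\omega^s=(\tilde\pi_k^s,U_k^s)_{k\in[n]}$. In round $s$, obtain $\pi_k^s$ from $\tilde\pi_k^s$ and $U_k^s$ through a maximal coupling of $\mu_k$ and $\mu_k^s$. Generate the rest of the round with additional independent randomness. This gives the real market its correct law.

Call round $s$ \emph{altered} if $\pi_k^s\ne\tilde\pi_k^s$ for some $k$. The history before round $s$ does not depend on $\omega^s$. Therefore, given all the independent variables other than $\omega^s$, round $s$ is altered with probability at most
\[
V_s=\sum_k\tv{\mu_k^s-\mu_k}.
\]
By the triangle inequality, for all $s\in[t_0,t]$,
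\[
V_s\ \le\ D_t:=\sum_{r=t_0}^{t-1}\sum_k\tv{\mu_k^{r+1}-\mu_k^r}.
\]

The \emph{frozen exploration} is the exploration of the real trees with every $\pi_k^s$ replaced by $\tilde\pi_k^s$. It aborts if it is about to open a node whose time equals that of a different node opened earlier. Let $\tilde Y$ be its output, with $\tilde Y=\bot$ if it aborts. Until it aborts, each newly opened node reveals plans and lags that have not been used before. This includes the first root, whose children do not use $\tilde\pi_i^t$ or $d_i^t$. Hence the frozen exploration has the same law as the ideal exploration stopped at its first collision. By \eqref{eq:collision}, for every measurable set $B$ of triples,
\begin{equation}\label{eq:frozen}
\Pr[\tilde Y\in B]\ \ge\ \Pr[Y^{\mathrm{id}}\in B]-M/\sqrt W .
\end{equation}
Say that round $s$ is \emph{read} if the frozen exploration opens a node with time $s$. Round $t$ is always read, and the expected number of rounds read is at most $M$.

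\paragraph{Returning to the real market.} If the frozen exploration does not abort and reads no altered round, then it coincides with the real exploration, and $\tilde Y=Y^t$.

Whether round $s$ is read does not depend on $\omega^s$, because the exploration does not look at $\omega^s$ before reading that round. The value $V_s$ does not depend on $\omega^s$ either. So for every $\beta>0$,
\[
\Pr[s\text{ is read},\ s\text{ is altered},\ V_s\le\beta]\ \le\ \beta\Pr[s\text{ is read}].
\]
Summing over $s$, an altered round is read with probability at most $\beta M+\Pr[D_t>\beta]$.

We now remove the conditioning on the history before $t_0$. The triple $Y^{\mathrm{id}}$ remains symmetric, as its law is a mixture of symmetric laws. By \eqref{eq:frozen} and Markov's inequality, for every $B$ and $\beta$,
\[
\Pr[Y^t\in B]\ \ge\ \Pr[Y^{\mathrm{id}}\in B]-\frac M{\sqrt W}-\beta M-\frac{\E[D_t]}\beta .
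\]
Optimizing over $\beta$, we may take $\eta_t=M/\sqrt W+2\sqrt{M\,\E[D_t]}$. Each round $r$ appears in at most $\Delta$ of the sums $D_t$, so $\sum_{t>\Delta}\E[D_t]\le\Delta T\Gamma$. The theorem follows from the concavity of the square root. \qed

\section{Imitation and No-Envy Learning}\label{sec:envy}

\subsection{Online Buyer's Problem}

In the online buyer's problem of~\cite{DS16}, a buyer chooses a bundle before seeing the prices, then receives the whole bundle and pays its price. We use this problem with the value halved. Suppose that the plan of bidder $i$ in round $t$ includes her valuation $v_i^t$ and a bundle $S^t$. Her \emph{buyer's reward} is
\[
r^t=\tfrac12v_i^t(S^t)-\theta_i^t(S^t).
\]
Her \emph{imitation bid} is $\min\{H,\ \theta_{ij}^{\,t-d_i^t}+\delta_i\}$ on each $j\in S^t$ and $0$ on the other items. This is \eqref{eq:bid} with floor $0$, and with ceiling $H$ on $S^t$ and $0$ elsewhere.

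\begin{lemma}[From buyer to imitator]\label{lem:bidder}
In the setting of Theorem~\ref{thm:stationary}, let $u^t$ be the first price utility that the imitation bid earns, or would earn, against $\theta_i^t$. Then
\[
\frac1T\sum_{t=1}^T\E[u^t]\ \ge\ \frac1T\sum_{t=1}^T\E[r^t]-2m\delta_i-3mH\eta .
\]
\end{lemma}

\begin{proof}
Fix $t$. Write $Y^t=(\pi,X,X')$, and let $v$ and $S$ be the valuation and the bundle in $\pi$. Let $b$ be the imitation bid and $Z$ the set it wins. Put $A=\{j\in S:X_j\ge X'_j\}$.

For $j\in A$, the copied threshold plus $\delta_i$ is strictly larger than $\theta_{ij}^t$. So an item $j\in A$ can be lost only if the ceiling binds, in which case $b_j=H\ge v(\{j\})$. Monotonicity and subadditivity give $v(A)\le v(Z)+b(A\setminus Z)$. Also, $b$ vanishes outside $S$, and $b_j\le\delta X_j+2\delta_i$. Hence
\[
u^t=v(Z)-b(Z)\ \ge\ v(A)-b(S)\ \ge\ v(A)-\delta X(S)-2m\delta_i .
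\]
On the other hand, $r^t\le\frac12v(S)-\delta X'(S)$. Therefore $u^t-r^t\ge g(Y^t)-2m\delta_i$, where
\[
g(\pi,X,X')=v\left(\{j\in S:X_j\ge X'_j\}\right)-\tfrac12v(S)+\delta X'(S)-\delta X(S).
\]
The sets $\{j\in S:X_j\ge X'_j\}$ and $\{j\in S:X'_j\ge X_j\}$ cover $S$. By subadditivity,
\[
g(\pi,X,X')+g(\pi,X',X)\ \ge\ 0 .
\]
So $g$ has nonnegative expectation on every symmetric triple. Since $|g|\le(m+\frac12)H$, its values lie in an interval of length $3mH$. Theorem~\ref{thm:stationary} now gives $\E[g(Y^t)]\ge-3mH\eta_t$. Averaging over $t$ completes the proof.
\end{proof}

\subsection{No-Envy Implies Approximately Optimal Welfare}

The next lemma is the standard accounting of utility and revenue, as in~\cite{FFGL13,DS16}.

\begin{lemma}\label{lem:welfare}
If \eqref{eq:main} holds for the first price utility $u_i^t$ of every bidder, then $\frac1T\sum_t\E[SW^t]\ge\frac12\opt-n\epsilon H$.
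\end{lemma}

\begin{proof}
Let $\hat B_j$ be the time average of the highest bid on item $j$. Then $\hat\theta_i\le\hat B$ for all $i$, and
\[
\frac1T\sum_tSW^t=\frac1T\sum_t\sum_iu_i^t+\hat B([m]).
\]
Draw $(v_1,\dots,v_n)$ from $F_1\times\dots\times F_n$, independently of the play, and let $(S_1^*,\dots,S_n^*)$ be an optimal allocation for it. Use $S_i^*$ in the maximum in \eqref{eq:main} and sum over $i$. The sets $S_i^*$ are disjoint, so
\[
\frac1T\sum_t\sum_i\E[u_i^t]\ \ge\ \frac12\opt-\E\left[\hat B([m])\right]-n\epsilon H .
\]
Adding $\E[\hat B([m])]$ to both sides proves the lemma.
\end{proof}

\section{Efficient Learning with Demand Oracles}\label{sec:demand}

It remains to choose bundles with small regret in the buyer's problem and with small drift.

\begin{algorithm}[Perturbed leader with imitation]\label{alg:main}
The parameters are integers $K$ and $W$. Let $\delta=H/K$ and $\sigma=\sqrt{mT}$. In round $t$, bidder $i$ does the following.
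\begin{enumerate}
\item Draw $x$ uniformly from $[0,\sigma H]^m$ and form the prices
\[
p^t=\frac{x+\sum_{s=1}^{t-1}\theta_i^s}{\sigma+t-1}.
\]
\item Let $S^t$ be the answer to a demand query for $v_i^t$ at prices $2p^t$.
\item Draw $d$ uniformly from $\{1,\dots,W\}$. Bid $\min\{H,\ \theta_{ij}^{\,t-d}+\delta\}$ on each $j\in S^t$ and $0$ on the other items.
\end{enumerate}
\end{algorithm}

This is an imitative strategy with plan $(v_i^t,S^t)$. The next lemma follows the usual analysis of the perturbed leader~\cite{KV05,DS16}. Its proof is in Appendix~\ref{app:buyer}.

\begin{lemma}[A slowly changing buyer]\label{lem:buyer}
Against arbitrary opponents, Algorithm~\ref{alg:main} has drift at most $\sqrt{m/T}$, and
\[
\frac1T\sum_{t=1}^T\E[r^t]\ \ge\ \E\left[\max_S\left(\tfrac12v_i(S)-\hat\theta_i(S)\right)\right]-2(m+1)H\sqrt{m/T}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
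Let $\rho=\epsilon/(15m)$, and set
\[
K=\lceil10m/\epsilon\rceil,\quad M=8mK^2,\quad W=\overline W=\lceil(M/\rho)^2\rceil,\quad \Delta=KW,
\]
\[
T_0=\Delta/\rho=O(m^{10}/\epsilon^8),\qquad \Gamma_0=\frac{\rho^2}{4M\Delta}=\Omega(\epsilon^{11}/m^{14}).
\]
Assign the increment $\delta$ and the window $W$ also to the bidders who do not imitate. If $T\ge T_0$ and $\Gamma\le\Gamma_0$, each of the three terms of $\eta$ is at most $\rho$. So $3mH\eta\le3\epsilon H/5$. We also have $2m\delta\le\epsilon H/5$. Finally, $T\ge W$ gives $\sqrt{m/T}\le\rho/8$, so the error in Lemma~\ref{lem:buyer} is at most $\epsilon H/5$. Lemmas~\ref{lem:bidder} and~\ref{lem:buyer} now give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
If all bidders run the algorithm, then $\Gamma\le n\sqrt{m/T}$. So Theorem~\ref{thm:main} applies to every bidder once $T\ge\max\{T_0,\ n^2m/\Gamma_0^2\}$, a quantity that is $O(n^2m^{29}/\epsilon^{22})$. The welfare bound follows from Lemma~\ref{lem:welfare}.
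\end{proof}

\section{Imitation in More General Markets}\label{sec:general}

\paragraph{Different learners.} Theorem~\ref{thm:stationary} and Lemma~\ref{lem:bidder} allow the bidders to use different increments and windows, provided all windows are long compared with $M^2$. They also allow any method of choosing bundles that has small drift. In a first price auction with fixed valuations, a no-regret learner satisfies \eqref{eq:main} by the argument of~\cite{FFGL13}. So the welfare guarantee also holds for any mixture of imitators and no-regret learners of small total drift.

\paragraph{Some bound on drift is needed.} Consider one item of value $H$ and an integer $q$ dividing $W$, with $2q^2\le K$. The opponent starts from $0$, raises his bid by $2\delta$ every $W/q$ rounds, and returns to $0$ every $qW$ rounds. After the first $W$ rounds of a cycle, an imitator wins only if her lag falls within the current step, which has probability at most $1/q$. So she wins in at most a $2/q$ fraction of the rounds of each cycle, in expectation. Yet the price never exceeds $2q^2H/K$. For $1\ll q\ll\sqrt K$ this violates \eqref{eq:main}. Theorem~\ref{thm:stationary} shows that imitators of small drift do not create such cycles themselves.

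\paragraph{A safeguard against adversaries.} A bidder can keep the worst-case guarantee of another slowly changing learner. Suppose her valuation is fixed and, as in~\cite{DS16}, she can compute after each round the utility that any bid would have earned.

\begin{theorem}\label{thm:hedge}
Let $\mathcal B$ be a bidding algorithm with drift at most $\gamma$ against all opponents. It can be combined with Algorithm~\ref{alg:main} into an imitative strategy with drift at most $\gamma+2\sqrt{m/T}$ and the following properties.
\begin{enumerate}
\item Against arbitrary opponents, its expected average utility is at least that of the bids proposed by $\mathcal B$, minus $O(mH/\sqrt T)$.
\item If any bidders in Theorem~\ref{thm:main} use such a strategy in place of Algorithm~\ref{alg:main}, and $\Gamma\le\Gamma_0$ still holds, then their utilities satisfy \eqref{eq:main} with an additional error $O(mH/\sqrt T)$.
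\end{enumerate}
\end{theorem}

Utility here is measured under the payment rule of the auction being played. The proof is in Appendix~\ref{app:hedge}. In first price auctions Lemma~\ref{lem:welfare} applies as before, so the safeguard keeps the factor $1/2$.

\section{Further Related Work}

The closest work is~\cite{DS16}, from which we take the no-envy benchmark, the online buyer's problem and its solution by a demand oracle. The idea of bidding a sample of the competing bids, and the symmetry argument in Lemma~\ref{lem:bidder}, come from~\cite{FFGL13}. The study of item bidding began with~\cite{CKS08}, and learning with redrawn valuations was studied in~\cite{HST15}.

D\"utting and Kesselheim~\cite{DK17} analyze best-response dynamics in SiSPAs. For subadditive bidders they prove a guarantee of $\Omega(1/\log m)$, and show that best-response dynamics cannot guarantee more than $O(\log\log m/\log m)$. Bidders could also agree to encode the algorithm of~\cite{Fei09} in their bids. Such a protocol needs everyone to take part, and it gives no individual guarantee like \eqref{eq:main} among ordinary learners.

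Correa and Cristi~\cite{CC23} used a fixed point of random scores and a symmetry argument to prove a constant-factor prophet inequality for subadditive valuations. MacRury et al.~\cite{MNP26} made this efficient with a recursive score generator, and Kroll et al.~\cite{KMRS26} improved the ratio. A recursion in which a bid is one more than the maximum of other sampled bids is used for maximin share allocations in~\cite{MMS26}. Our ideal tree is a recursion of this kind. Those algorithms are centralized and draw their bundles from a precomputed fractional allocation. In our setting the demands are learned and need not be feasible, and the recursion is carried out by the market, which reuses the same rounds many times. Lemma~\ref{lem:four} and Theorem~\ref{thm:stationary} deal with these two differences.

Max-type recursions on random trees are surveyed in~\cite{AB05}. Determining a present state by looking backwards is the idea behind coupling from the past~\cite{PW96}. Bounding a recursive exploration that stops early is a familiar technique in local algorithms~\cite{NO08,YYI09}.

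\appendix

\section{Omitted Proofs from Section~\ref{sec:demand}}\label{app:buyer}

\begin{proof}[Proof of Lemma~\ref{lem:buyer}]
We drop the index $i$. Fix any sequence $\theta^1,\dots,\theta^T\in[0,H]^m$. For $t\le T+1$ let $P^t$ be the law of $p^t$. It depends only on $\theta^1,\dots,\theta^{t-1}$.

\emph{Drift.} Let $L=\sigma+t-1$. Under $P^t$ the coordinates are independent, and coordinate $j$ is uniform on an interval $[a,b]\subseteq[0,H]$ of length $\sigma H/L$. Under $P^{t+1}$ it is uniform on the shorter interval with endpoints
\[
a+\frac{\theta_j^t-a}{L+1}\qquad\text{and}\qquad b+\frac{\theta_j^t-b}{L+1}.
\]
The total variation distance between these two laws is the fraction of $[a,b]$ that lies outside the new interval. That part has length at most
\[
\frac{(\theta_j^t-a)^++(b-\theta_j^t)^+}{L+1}\ \le\ \frac H{L+1},
\]
so the distance is at most $1/\sigma$. Summing over coordinates gives $\tv{P^{t+1}-P^t}\le m/\sigma=\sqrt{m/T}$. The plan is a fixed function of $(v^t,p^t)$, whose law given the history is $F\times P^t$. This proves the bound on the drift.

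\emph{Regret.} Fix also a valuation $v$ and a perturbation $x$. Define
\[
f_0(S)=\tfrac\sigma2v(S)-x(S),\qquad f_t(S)=\tfrac12v(S)-\theta^t(S)\quad(t\ge1).
\]
Let $S_t(x)$ be the bundle that the algorithm chooses in round $t$ with this $v$ and $x$. It maximizes $f_0+\dots+f_{t-1}$, because this sum equals $\frac{\sigma+t-1}2\,(v(S)-2p^t(S))$. We claim that for every $\tau\ge0$,
\[
\sum_{t=0}^\tau f_t(S_{t+1}(x))\ \ge\ \max_S\sum_{t=0}^\tau f_t(S).
\]
This is clear for $\tau=0$. For $\tau\ge1$, apply the claim for $\tau-1$ with $S=S_{\tau+1}(x)$ and add $f_\tau(S_{\tau+1}(x))$ to both sides.

The values of $f_0$ lie in an interval of length $\sigma(m+1)H$. Hence
\[
\sum_{t=1}^Tf_t(S_{t+1}(x))\ \ge\ T\max_S\left(\tfrac12v(S)-\hat\theta(S)\right)-\sigma(m+1)H .
\]
For $t\ge1$ the values of $f_t$ lie in an interval of length $(m+1)H$. By the first part, replacing $S_{t+1}(x)$ with $S_t(x)$ changes $\E_x[f_t]$ by at most $(m+1)H\,m/\sigma$. Since $\sigma=\sqrt{mT}$, we obtain
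\begin{equation}\label{eq:ftpl}
\frac1T\sum_{t=1}^T\E_x\left[f_t(S_t(x))\right]\ \ge\ \max_S\left(\tfrac12v(S)-\hat\theta(S)\right)-2(m+1)H\sqrt{m/T}.
\end{equation}
This holds for every $v$ and every sequence of thresholds.

In the actual play, given the history and $\theta^t$, the valuation and the perturbation of round $t$ are independent, with law $F$ and the uniform law respectively. So $\E[r^t]$ is the expectation of $\E_x[f_t(S_t(x))]$ over the realized thresholds and an independent $v\sim F$. Taking this expectation in \eqref{eq:ftpl} proves the lemma.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:general}}\label{app:hedge}

\begin{proof}[Proof of Theorem~\ref{thm:hedge}]
Run $\mathcal B$ and Algorithm~\ref{alg:main} side by side on the observed thresholds. Choose between their two proposals by multiplicative weights~\cite{FS97}, with step size $1/\sqrt T$ and utilities rescaled from $[-mH,H]$ to $[0,1]$. The expected average utility is then at least that of either sequence of proposals, minus $O(mH/\sqrt T)$. This proves the first property.

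Let the plan consist of the valuation, the bundle $S^t$, the proposal of $\mathcal B$, and the coin that selects a proposal. If the coin selects $\mathcal B$, the floor and the ceiling both equal its proposal. Otherwise they are those of the imitation bid. Given the history, the components of the plan are independent. The bias of the coin changes by at most $1/\sqrt T$ per round. So the drift is at most $\gamma+\sqrt{m/T}+1/\sqrt T$.

The market therefore still satisfies Definition~\ref{def:imitative}. Lemmas~\ref{lem:bidder} and~\ref{lem:buyer} apply to the imitation proposals whether or not they are submitted. By the calculation in the proof of Theorem~\ref{thm:main}, their first price utilities satisfy \eqref{eq:main}, and their utilities under the actual payment rule are no smaller. The multiplicative weights bound now gives the second property.
\end{proof}

\end{document}
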